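\documentclass[11pt]{llncs}
\usepackage{fullpage}
\usepackage{amsmath}
\usepackage{amssymb}

\newtheorem{fact}{Fact}
\newtheorem{result}{Result}

\newcommand{\defeq}{\stackrel{\mathsf{def}}{=}}
\newcommand{\ket}[1]{| #1 \rangle}
\newcommand{\ip}[2]{\langle #1 , #2 \rangle}
\newcommand{\norm}[1]{\| #1 \|}
\newcommand{\E}{{\mathbb{E}}}
\newcommand{\F}{{\mathbb{F}}}
\newcommand{\KL}{{\mathsf{KL}}}
\newcommand{\PC}{{\mathsf{PC}}}
\newcommand{\ANN}{{\mathsf{ANN}}}
\newcommand{\alice}{{\mathsf{Alice}}}
\newcommand{\bob}{{\mathsf{Bob}}}
\newcommand{\mybox}[1]{\fbox{\begin{minipage}{5.7in}\smallskip #1
\smallskip\end{minipage}}}

\title{One Quantum Probe Can Follow Many Pointers}
\author{Claude}
\date{Autonomous unpublished manuscript}
\subtitle{Upper and lower bounds for unrestricted quantum cell probes}
\institute{}

\begin{document}
\maketitle

\begin{abstract}
{\em Round elimination} gives lower bounds for data structures whose
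query algorithms are classical, or quantum and {\em address-only}. We
show that such bounds can fail by an unbounded factor for unrestricted
quantum probes. For every fixed $D$ there is a total {\em Pointer
Chasing} problem on $n$ array entries that a single quantum probe
solves with bounded error, using $n^{1+o(1)}$ cells of
$(\log n)^{O(1)}$ bits. With the same word size and any polynomial
space, classical and address-only schemes need $D$ probes. With words
of $(\log n)^{O(D^2)}$ bits, $D$ may be as large as
$(\log\log n)^{1/4}$.

\vspace{0.2cm}
The separation comes from a general simulation. For fixed $D$ and
$\delta>0$, an array of $N$ symbols from an alphabet of size $h\le N$
can be encoded in quasi-polynomially many cells of
$O(h^{D-1}N^{\delta})$ bits, so that any procedure making $D$ adaptive
reads can be run with one quantum probe. In particular, for suitable
key and word lengths and quasi-polynomial space, {\em Predecessor
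Search} in sets whose compacted trie has depth less than $D$ takes
three quantum probes, against $D$ address-only probes.

\vspace{0.2cm}
In the other direction, we prove that the classical cell sampling bound
for {\em Approximate Nearest Neighbor Searching} survives. For a
constant approximation factor, $n$ points in a Hamming cube of
dimension at least $17\log n$, and $S\ge n$ cells of $w$ bits, the
number $t$ of unrestricted quantum probes satisfies
$$ t+1 \;=\; \Omega\left(\frac{\log n}{\log (Sw\log n/n)}\right).$$
\end{abstract}

\section{Introduction}
A static data structure stores its data in a table $T$ of $S$ cells,
each holding $w$ bits, and answers a query by probing a few cells. In
the quantum cell probe model of Sen and Venkatesh~\cite{SV01} the table
is still classical, but a probe is the unitary map
$\ket{j,c}\mapsto\ket{j,c\oplus T[j]}$ on an {\em address} register and
a {\em data} register. A scheme is {\em address-only} if the data
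register always enters a probe in a fixed state, independent of the
query and the table. Classical schemes are of this kind, and so is
Grover search. Precise definitions are in Sec.~\ref{sec:model}.

An address-only scheme with $t$ probes yields a protocol with $t$ round
trips between $\alice$, who holds the query, and $\bob$, who holds the
data. Her messages have only $\log S$ qubits,\footnote{Logarithms are
binary unless a base is shown, and $[k]\defeq\{1,\ldots,k\}$.} and
round elimination exploits this. For an unrestricted scheme she must
also send the data register. If the query fits in a word, her first
message could then contain all of it, and the argument gives nothing.

\subsection{Round elimination and unrestricted probes}
Is the address-only condition a weakness of the proof, or is it needed?
There is good reason to expect the former. A table cannot read what is
sent to it. It can only add the contents of a cell to the data
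register, and it is hard to see how this would help an algorithm that
does not yet know which cell it wants.

\subsubsection{Previous works:}
Round elimination is due to Miltersen, Nisan, Safra and
Wigderson~\cite{MNSW98}. Sen and Venkatesh~\cite{SV01,SV08} proved a
quantum version and used it to match the Predecessor Search bound of
Beame and Fich~\cite{BF02} for address-only schemes. Jain,
Radhakrishnan and Sen~\cite{JRS08} derived a further quantum round
elimination lemma from message compression. They observed that it
transfers the bounds of Chakrabarti and Regev~\cite{CR04} for
Approximate Nearest Neighbor Searching ($\ANN$), and of
P\v{a}tra\c{s}cu and Thorup~\cite{PT06} for Predecessor Search, again
to address-only schemes. Lower bounds for unrestricted schemes were
left open in~\cite{SV08}. We know of no earlier superconstant
separation between the two quantum models.

\subsubsection{Our results:}
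The condition is needed. One probe to a suitable encoding of an array
can do the work of many adaptive reads of the array.

\begin{result}[One-probe simulation, informal statement]
\label{res:sim}
Fix $D$ and $\delta>0$, and let $h\le N$. Every array $g:[N]\to[h]$ can
be stored in $2^{(\log N)^{O(1)}}$ cells of $O(h^{D-1}N^\delta)$ bits
so that, for every deterministic procedure reading $D$ entries of $g$
adaptively, one quantum probe returns all $D$ values with probability
at least $0.99$.
\end{result}

The table does not depend on the procedure. The point of the result is
the length of the address. A classical scheme can also manage with one
probe, by using a description of the whole procedure as the address,
but this takes about $h^{D-1}\log N$ bits. Our address has
$(\log N)^{O(1)}$ bits.

We apply the simulation to Pointer Chasing, the standard example of a
task that needs many rounds~\cite{NW93,KNTZ07}.

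\begin{definition}[Pointer Chasing]
In the problem $\PC(k,N,h,D)$ the data are $k$ arrays
$g_1,\ldots,g_k:[N]\to[h]$. A query consists of an index $r\in[k]$ and
a map $f:[h]\to[N]$. The answer is $i_D$, where $i_0\defeq 1$ and
$i_s\defeq g_r(f(i_{s-1}))$.
\end{definition}

There is no promise on the data or on the query. Storing the arrays as
they are gives a classical scheme with $D$ probes.

\begin{result}[One probe against $D$]
\label{res:sep}
Let $n$ be sufficiently large and $2\le D\le(\log\log n)^{1/4}$. There
are $k,N,h$ with $kN\le n$, and a word size $w=(\log n)^{O(D^2)}$ large
enough to hold a query, such that for $\PC(k,N,h,D)$:
\begin{enumerate}
\item there is a quantum scheme with $n^{1+o(1)}$ cells, one probe and
error at most $1/100$;
\item every bounded error classical or address-only scheme with at most
$n^{\log n}$ cells makes at least $D$ probes.
\end{enumerate}
\end{result}

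Round elimination arguments for Predecessor Search build sets whose
tries branch once for each eliminated probe. In the following range of
parameters all such sets are easy.

\begin{result}[Predecessors in shallow tries, informal statement]
\label{res:pred}
Fix $D\ge2$. Consider sets of strings over a suitable large alphabet,
of a suitable length, whose trie has fewer than $D$ branching nodes on
every path. With quasi-polynomial space, and a suitable word size
polynomial in the key length, three quantum probes answer any
predecessor query with bounded error. Address-only schemes with the
same space and word size need $D$ probes.
\end{result}

The idea behind Res.~\ref{res:sim} is as follows. The algorithm puts
the address register in uniform superposition and writes the entire
procedure into the data register, in the Hadamard basis. The probe
leaves copies of states of the form $\sum_j(-1)^{G(j)}\ket{j}$, where
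$j$ ranges over a vector space. From such a state one can test whether
$G$ is constant along a random line, and {\em the direction of the line
can be chosen after the probe}. We design the table so that a direction
determined by the first $s$ locations read reveals the value at the
$s$th location. All the adaptivity then moves into the measurements.
The difficulty is that $G$ contains terms from every branch of the
procedure, including those not taken. A matching vector family ensures
that each unwanted term is either cancelled by the data register or
constant along the line.

\paragraph{Remarks:}
\begin{enumerate}
\item Choosing the measurement of a phase state late is the idea behind
the work of Kerenidis and de Wolf~\cite{KW04} on locally decodable
codes, and behind Hidden Matching~\cite{BJK08}. For $D=1$ our table is
a variant of the two-server private information retrieval scheme of
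Dvir and Gopi~\cite{DG16}, which builds on~\cite{Yek08,Efr12}; see
also the reformulations in~\cite{LVW17,ABL24}. The new step is the
composition across adaptive reads, Lem.~\ref{lem:line}.
\item Our one-probe scheme departs from the address-only condition in
just one respect. Its data register is unentangled, but its state
depends on the query.
\item Res.~\ref{res:pred} is not a speed-up for arbitrary sets. We do
not settle the unrestricted quantum complexity of Predecessor Search
with polynomial space.
\end{enumerate}

\subsection{A lower bound for unrestricted probes}
These results raise the question of which classical lower bounds remain
true. We consider $\ANN$, the other application in~\cite{JRS08}. In
$c$-$\ANN$ one stores at most $n$ points of a Hamming cube. Given a
query point, one must return a stored point whose distance from it is
at most $c$ times the smallest.

\subsubsection{Previous works:}
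The bound of~\cite{CR04}, which~\cite{JRS08} extends to address-only
schemes, is $\Omega(\log\log d/\log\log\log d)$ probes in dimension $d$
with polynomial space. For smaller space, Panigrahy, Talwar and
Wieder~\cite{PTW08,PTW10} showed by cell sampling that classical
schemes with $t$ probes need space about $n^{1+\Omega(1/(ct))}$. Their
argument follows the queries whose probes all land in a sample of the
cells. A quantum probe can touch every cell, so there may be no such
queries.

\subsubsection{Our results:}
The same trade-off holds nevertheless.

\begin{result}[$\ANN$ lower bound, informal statement]
\label{res:ann}
Let $c\ge1$ be a constant. An unrestricted bounded error quantum scheme
for $c$-$\ANN$ in dimension at least $17\log n$, with $S\ge n$ cells of
$w$ bits and $t$ probes, has
$t+1=\Omega(\log n/\log(Sw\log n/n))$.
\end{result}

When $Sw=n(\log n)^{O(1)}$ this gives $\Omega(\log n/\log\log n)$
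probes. Like its classical counterpart, it gives only a constant when
$S\ge n^{1+\Omega(1)}$.

\subsection{Organization of the paper}
Sec.~\ref{sec:prelim} contains the model and the known tools that we
use. We prove Res.~\ref{res:sim} in Sec.~\ref{sec:sim}, and
Res.~\ref{res:sep} and~\ref{res:pred} in Sec.~\ref{sec:sep}.
Sec.~\ref{sec:ann}, which is independent of those two sections, proves
Res.~\ref{res:ann}.

\section{Preliminaries}
\label{sec:prelim}

\subsection{The quantum cell probe model}
\label{sec:model}
An $(S,w,t)$ {\em scheme}~\cite{SV01} maps the data deterministically
to a table $T\in(\{0,1\}^w)^S$. The query algorithm has an address
register with $S$ basis states, a data register of $w$ qubits, and a
workspace. A probe applies
$$ O_T\ket{j,c,z}\defeq\ket{j,\,c\oplus T[j],\,z}. $$
On query $x$ the algorithm prepares $U_tO_T\cdots U_1O_TU_0\ket{0}$ and
measures some fixed qubits to get the answer. The unitaries $U_r$ may
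depend on $x$ but not on $T$. Intermediate measurements can be
deferred, so we use them freely. {\em Bounded error} means error at
most $1/3$ for all data and queries.

A scheme is {\em address-only} if, before each probe, the data register
is unentangled with the other registers and its state depends only on
the number of the probe. This includes classical randomized query
algorithms.

\begin{fact}[{\cite[Lem.~2]{SV01}}]
\label{fact:protocol}
An address-only $(S,w,t)$ scheme gives a quantum protocol with the same
error and $2t$ alternating messages. $\alice$ holds the query, starts,
sends $\lceil\log S\rceil$ qubits per message, and outputs the answer.
$\bob$ holds the data and sends $\lceil\log S\rceil+w$ qubits per
message.
\end{fact}

\subsection{Information theory and round elimination}
We write $I(\cdot:\cdot)$ for mutual information and
$\KL(\cdot\|\cdot)$ for relative entropy. Trace distance is normalized
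to lie in $[0,1]$. We use three standard facts. The first is proved
in~\cite{SV01,JRS08}. The second follows from Uhlmann's theorem, since
the squared fidelity of $\rho$ and $\rho'$ is at least
$2^{-\KL(\rho\|\rho')}$. The third follows from the chain rule and
Pinsker's inequality.

\begin{fact}
\label{fact:info}
\begin{enumerate}
\item[(a)] If $X$ is classical, $I(X:E)=0$ and $M$ has $l$ qubits, then
$I(X:EM)\le 2l$.
\item[(b)] Let $\phi,\phi'$ be pure states of $\alice$ and $\bob$, with
marginals $\rho,\rho'$ on $\bob$'s side. Using ancillas, $\alice$ can
locally transform $\phi'$ into a state within trace distance
$\sqrt{(\ln2)\KL(\rho\|\rho')}$ of $\phi$.
\item[(c)] Let $X_1,\ldots,X_n,Z$ be classical, with the $X_i$
independent and $I(X_1\ldots X_n:Z)\le\lambda$. On average over $i$,
the pair $(X_i,Z)$ is within total variation distance
$\sqrt{\lambda/n}$ of the product of its marginals.
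\end{enumerate}
\end{fact}

Let $F(x,y)$ be a partial function on finite sets. In the game
$F^{(k),A}$, $\alice$ holds $x_1,\ldots,x_k$, while $\bob$ holds
$i\in[k]$, $y$ and copies of $x_1,\ldots,x_{i-1}$. The answer is
$F(x_i,y)$. Exchanging the players gives $F^{(k),B}$. The next lemma is
a form of the round elimination lemma of~\cite{SV01}; see
also~\cite{KNTZ07,JRS08}. We include the short proof because we need it
for partial functions.

\begin{lemma}[Round elimination]
\label{lem:roundelim}
Suppose $F^{(k),A}$ has a protocol with prior entanglement and worst
case error $\epsilon$, which starts with a message of $l\ge1$ qubits
from $\alice$. Then $F$ has a protocol with prior entanglement and
worst case error at most $\epsilon+\sqrt{2l/k}$, in which this message
is omitted. The lengths of the other messages and the player who
answers are unchanged. The same holds with the players exchanged.
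\end{lemma}
\begin{proof}
Prior entanglement provides shared randomness. So by the minimax
theorem it suffices to achieve average error
$\epsilon+\sqrt{(2\ln 2)l/k}$ under each distribution $\mu$ on the
domain of $F$. We may assume that the protocol is unitary and uses the
inputs only as controls.

Draw $X_1,\ldots,X_k$ independently from $\alice$'s marginal $\mu_A$.
Let $B$ consist of the first message and $\bob$'s share of the
entanglement. By Fact~\ref{fact:info}(a) and the chain rule, we can fix
$i$ and the values of $X_1,\ldots,X_{i-1}$ so that $I(X_i:B)\le 2l/k$.
Let $\alice$ hold each of $X_{i+1},\ldots,X_k$ in the superposition
$\sum_x\sqrt{\mu_A(x)}\ket{x}$. Write $\phi_x$ for the joint state
after the first message when $X_i=x$, and put
$\phi\defeq\sum_x\sqrt{\mu_A(x)}\ket{x}\phi_x$, the new register being
hers. The marginals of these states on $B$ satisfy
$\E_x\KL(\rho_x\|\rho)\le 2l/k$.

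The new protocol has $\phi$ as prior entanglement. On input $x$,
$\alice$ turns it into an approximation of $\phi_x$ by
Fact~\ref{fact:info}(b), and the players continue as before. By
concavity the average error grows by at most $\sqrt{(2\ln2)l/k}$.
\qed
\end{proof}

\subsection{Matching vectors}
The following construction goes back to Frankl and Wilson~\cite{FW81},
Barrington, Beigel and Rudich~\cite{BBR94}, and Grolmusz~\cite{Gro00}.
For a statement $E$, we let $\mathbf{1}[E]$ be $1$ if $E$ holds and $0$
otherwise.

\begin{lemma}
\label{lem:mv}
Let $2\le R\le\kappa$ be integers and $N=2^\kappa$. There are
dimensions $m\le\kappa^{3R}$ and $m'\le(2R)^{2\kappa/R}$, and vectors
$u_a,v_a\in\F_3^m$ and $\alpha_a,\beta_a\in\F_2^{m'}$ for $a\in[N]$,
such that:
\begin{enumerate}
\item $\ip{v_a}{u_a}=1$ and $\ip{\alpha_a}{\beta_a}=1$ for all $a$;
\item if $a\ne b$, then $\ip{v_a}{u_b}=0$ or
$\ip{\alpha_a}{\beta_b}=0$.
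\end{enumerate}
\end{lemma}
\begin{proof}
Identify $[N]$ with $\{0,1\}^\kappa$, and let $\Delta$ be the Hamming
distance between $a$ and $b$. Let $q$ be a power of a prime $p$. By
Lucas' theorem, for $i<q$ the residue of $\binom{\Delta}{i}$ modulo $p$
depends only on $\Delta\bmod q$. The binomial theorem then gives
$$ \sum_{i<q}(-1)^i\binom{\Delta}{i}\;\equiv\;
\mathbf{1}[q\text{ divides }\Delta]\pmod p. $$
Now $\binom{\Delta}{i}$ is the $i$th elementary symmetric polynomial in
the bits of $a\oplus b$. So for fixed $b$ the left side is a
multilinear polynomial in $a$ of degree less than $q$. It is therefore
the inner product of the vector of all such monomials in $a$ with a
vector of coefficients depending on $b$.

Apply this with a power $P$ of $3$ satisfying $R<P\le3R$ to get
$v_a,u_b$. Apply it with a power $Q$ of $2$ satisfying
$\kappa/R\le Q<2\kappa/R$ to get $\alpha_a,\beta_b$. Property~1 is the
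case $\Delta=0$. If $a\ne b$ then $0<\Delta\le\kappa<PQ$, so $P$ and
$Q$ do not both divide $\Delta$. This is Property~2. Finally,
$\sum_{i<P}\binom{\kappa}{i}\le\kappa^{3R}$ and
$\sum_{i<Q}\binom{\kappa}{i}\le(eR/2)^{2\kappa/R}$.
\qed
\end{proof}

\section{Simulating Adaptive Reads with One Probe}
\label{sec:sim}

\begin{definition}[Strategy]
A {\em strategy} of depth $D$ is a map $x$ from sequences over $[h]$ of
length less than $D$ to $[N]$. Its {\em run} on an array $g:[N]\to[h]$
consists of the locations $a_s\defeq x(i_1,\ldots,i_{s-1})$ and the
values $i_s\defeq g(a_s)$, for $s=1,\ldots,D$.
\end{definition}

\begin{theorem}[One-probe simulation]
\label{thm:sim}
Let $N=2^\kappa$, let $h\ge2$ be a power of two, let $D\ge1$ and
$2\le R\le\kappa$ be integers, and let $\epsilon\in(0,1)$. Put
$J\defeq D\log h\cdot\lceil\log_9((D\log h)/\epsilon)\rceil$. Every
array $g:[N]\to[h]$ can be stored in a table of $S$ cells of $w$ bits,
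where
$$ \log S\;\le\;2J\kappa^{3RD}\qquad\text{and}\qquad
w\;\le\;J\,h^{D-1}(2R)^{2\kappa D/R}, $$
so that the following holds. For every strategy $x$ of depth $D$ there
is a one-probe quantum algorithm which, for every $g$, outputs the run
of $x$ on $g$ with probability at least $1-\epsilon$.
\end{theorem}

We first build a table for one bit of one value $i_s$. Fix $s\in[D]$,
and let $\gamma:[h]\to\F_2$ be one of the $\log h$ bits in a binary
encoding of $[h]$. Take the vectors of Lem.~\ref{lem:mv}. For a
sequence $b=(b_1,\ldots,b_s)\in[N]^s$ define
$$ u_b\defeq\bigotimes_{r=1}^s u_{b_r},\qquad
v_b\defeq\bigotimes_{r=1}^s v_{b_r},\qquad
\beta_b\defeq\bigotimes_{r=1}^s\beta_{b_r},\qquad
\tau(b)\defeq(g(b_1),\ldots,g(b_{s-1})). $$
Let $e_\tau$, for $\tau\in[h]^{s-1}$, be the standard basis of
$\F_2^{h^{s-1}}$. The table $T_{s,\gamma}$ has one cell for each
$j\in(\F_3^m)^{\otimes s}$. That cell contains the following vector
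over $\F_2$, of length $h^{s-1}m'^s$:
\begin{equation}
\label{eq:table}
T_{s,\gamma}[j]\;\defeq\;\sum_{b\in[N]^s}
\gamma(g(b_s))\cdot\mathbf{1}[\ip{j}{u_b}=0]\cdot
e_{\tau(b)}\otimes\beta_b .
\end{equation}
This depends on $g$ and not on $x$. With the strategy we associate a
vector of the same length, which depends on $x$ and not on $g$:
\begin{equation}
\label{eq:functional}
z_s\;\defeq\;\sum_{\tau\in[h]^{s-1}} e_\tau\otimes
\bigotimes_{r=1}^s\alpha_{x(\tau_1,\ldots,\tau_{r-1})} .
\end{equation}
Let $G_{s,\gamma}(j)\defeq\ip{z_s}{T_{s,\gamma}[j]}\in\F_2$.

\begin{lemma}
\label{lem:line}
Let $a=(a_1,\ldots,a_s)$ be the first $s$ locations in the run of $x$
on $g$. Then $v_a\neq0$. On every line
$\{j+\lambda v_a:\lambda\in\F_3\}$, the function $G_{s,\gamma}$ is
constant if $\gamma(i_s)=0$, and is not constant if $\gamma(i_s)=1$.
\end{lemma}
\begin{proof}
We have $\ip{v_a}{u_a}=\prod_r\ip{v_{a_r}}{u_{a_r}}=1$, so $v_a\ne0$.
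By Eq.~(\ref{eq:table}) and Eq.~(\ref{eq:functional}),
$$ G_{s,\gamma}(j+\lambda v_a)=\sum_{b\in[N]^s}
\gamma(g(b_s))\cdot
\mathbf{1}\big[\ip{j}{u_b}+\lambda\ip{v_a}{u_b}=0\big]\cdot
\prod_{r=1}^s\ip{\alpha_{x(g(b_1),\ldots,g(b_{r-1}))}}{\beta_{b_r}}. $$
Consider a term with $b\ne a$, and let $r$ be the {\em first} index
with $b_r\ne a_r$. Then
$$x(g(b_1),\ldots,g(b_{r-1}))=x(i_1,\ldots,i_{r-1})=a_r,$$
so the $r$th factor of the product is $\ip{\alpha_{a_r}}{\beta_{b_r}}$.
If this factor is zero, the term vanishes. Otherwise Lem.~\ref{lem:mv}
gives $\ip{v_{a_r}}{u_{b_r}}=0$, and hence $\ip{v_a}{u_b}=0$. In both
cases the term does not depend on $\lambda$.

For $b=a$, the $r$th factor is $\ip{\alpha_{a_r}}{\beta_{a_r}}=1$ for
every $r$. This term therefore equals
$\gamma(i_s)\cdot\mathbf{1}[\ip{j}{u_a}+\lambda=0]$, and the indicator
is $1$ for exactly one of the three values of $\lambda$.
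\qed
\end{proof}

\begin{proof}[of Thm.~\ref{thm:sim}]
Let $q\defeq\lceil\log_9((D\log h)/\epsilon)\rceil$. Take $q$ copies of
each table $T_{s,\gamma}$, and call these $J$ tables the {\em
components}. An address of the final table $T$ is a tuple of addresses,
one for each component. Its cell holds the concatenation of the $J$
cells so addressed. Thus $S\le3^{Jm^D}$ and $w\le Jh^{D-1}m'^D$, which
gives the stated bounds. Let $z$ be the matching concatenation of the
vectors $z_s$. The algorithm is in Fig.~\ref{fig:alg}.

\begin{figure}[ht]
\begin{center}
\mybox{
\begin{description}
\item[Input:] A strategy $x$, and one probe to $T$.
\item[Probe:] Put the address register in uniform superposition and the
data register in the state
$2^{-w/2}\sum_{c}(-1)^{\ip{z}{c}}\ket{c}$. Apply $O_T$.
\item[Decoding:] For $s=1,\ldots,D$:
\begin{enumerate}
\item Compute $a=(a_1,\ldots,a_s)$ from $x$ and the values
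$i_1,\ldots,i_{s-1}$ decoded so far.
\item For each $\gamma$ and each copy of $T_{s,\gamma}$, take that
component of the address register. Measure which line in direction
$v_a$ it lies on. Then test whether it is the uniform superposition
over that line.
\item Set $\gamma(i_s)=0$ if all $q$ tests for $\gamma$ pass, and
$\gamma(i_s)=1$ otherwise. These bits determine $i_s$.
\end{enumerate}
\end{description}
}
\end{center}
\caption{The one-probe algorithm}
\label{fig:alg}
\end{figure}

Adding $T[j]$ to the data register multiplies its state by
$(-1)^{\ip{z}{T[j]}}$. This sign is a product over the components.
After the probe the address register is therefore in a product state,
in which each copy of $T_{s,\gamma}$ contributes the factor
$$ 3^{-m^s/2}\sum_j(-1)^{G_{s,\gamma}(j)}\ket{j}. $$

Suppose $i_1,\ldots,i_{s-1}$ were decoded correctly. The factors used
in step $s$ have not been touched. Once a line has been measured, the
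factor is a superposition of its three points with amplitudes
$\pm1/\sqrt3$. If $\gamma(i_s)=0$, the signs agree by
Lem.~\ref{lem:line} and the test passes with certainty. If
$\gamma(i_s)=1$, they do not all agree. The overlap with the uniform
superposition is then $\pm1/3$, and the test passes with probability
$1/9$. So each bit is decoded wrongly with probability at most
$9^{-q}$, and the probability of any error is at most
$D\log h\cdot9^{-q}\le\epsilon$.
\qed
\end{proof}

Res.~\ref{res:sim} follows by rounding $N$ and $h$ up to powers of two
and taking $R$ to be a constant with $2D\log(2R)/R<\delta$.

\section{Separations from Address-Only Schemes}
\label{sec:sep}
Throughout this section, $D\ge2$ and $\eta\ge25D$ are integers, and
\begin{equation}
\label{eq:params}
h_0\defeq2^{\eta},\qquad w\defeq2^{3D^2\eta},\qquad
N_0\defeq2^{4D^2\eta},\qquad h\defeq h_0^D,\qquad N\defeq N_0^D.
\end{equation}
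Thus $\kappa=\log N=4D^3\eta$.

\begin{corollary}
\label{cor:sim}
With these parameters, an array $g:[N]\to[h]$ can be stored in $S_0$
cells of $w$ bits, where $\log S_0=\kappa^{O(D^3\log D)}$, so that one
probe finds the run of any strategy of depth $D$ with error at most
$1/100$.
\end{corollary}
\begin{proof}
Apply Thm.~\ref{thm:sim} with $\epsilon=1/100$ and
$R\defeq\lceil100D^2\log D\rceil\le101D^3\le\kappa$. We have
$\log(2R)\le11\log D$, so $8D^2\log(2R)\le R$ and
$(2R)^{2\kappa/R}\le2^{\kappa/(4D^2)}=h$. Also
$J\le(D^2\eta)^2\le\min\{\kappa^2,2^{D^2\eta}\}$. Hence a cell has at
most $Jh^{2D}\le w$ bits, and $\log S_0\le2\kappa^{3RD+2}$.
\qed
\end{proof}

\subsection{The round elimination games}
We define games $F_0,F_1,\ldots$, in which $\alice$ gives the answer.
In $F_0$ her input is empty, $\bob$ holds a bit, and the answer is that
bit. For $d\ge1$, let $K_d$ be the game in which $\alice$ holds a pair
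$(a,x)$ with $a\in[N_0]$, $\bob$ holds $y_1,\ldots,y_{N_0}$, and the
answer is $F_{d-1}(x,y_a)$. Put $F_d\defeq K_d^{(h_0),A}$.

\begin{lemma}
\label{lem:hard}
Suppose the inputs of $\alice$ and $\bob$ in $F_{D-1}$ can be mapped
separately to a query and to data for some problem, so that the answer
to the query determines the answer of the game. Then every bounded
error address-only $(S,w,t)$ scheme for that problem with
$\log S\le2^{\eta/2}$ has $t\ge D$.
\end{lemma}
\begin{proof}
Suppose $t\le D-1$. By Fact~\ref{fact:protocol} and padding, $F_{D-1}$
has a protocol with error $1/3$ and $2(D-1)$ messages. Those of
$\alice$ have at most $2\cdot2^{\eta/2}$ qubits, and those of $\bob$ at
most $2w$.

Lem.~\ref{lem:roundelim} turns a protocol for $F_d$ into one for $K_d$
by removing a message of $\alice$. A protocol for $K_d$ also solves
$F_{d-1}^{(N_0),B}$, since $\alice$ may ignore her copies. A second
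application therefore removes a message of $\bob$ and gives a protocol
for $F_{d-1}$. The two steps add at most
$2\cdot2^{-\eta/4}+2\sqrt{w/N_0}\le4\cdot2^{-\eta/4}$ to the error.

We end with a protocol for $F_0$ that has no messages and error at most
$1/3+4D\,2^{-\eta/4}<1/2$. This is impossible, because the distribution
of $\alice$'s output does not depend on $\bob$'s bit.
\qed
\end{proof}

\subsection{Pointer Chasing}

\begin{theorem}[Pointer Chasing]
\label{thm:pc}
Take the parameters of Eq.~(\ref{eq:params}) and any $k\ge1$.
\begin{enumerate}
\item $\PC(k,N,h,D)$ has a $(kS_0,w,1)$ quantum scheme with error at
most $1/100$.
\item Every bounded error address-only $(S,w,t)$ scheme for it with
$\log S\le2^{\eta/2}$ has $t\ge D$.
\end{enumerate}
\end{theorem}
\begin{proof}
For part~1, store each array as in Cor.~\ref{cor:sim}. On query
$(r,f)$, probe the $r$th table with the strategy whose first location
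is $f(1)$ and which continues with $x(i_1,\ldots,i_s)=f(i_s)$.

For part~2 we embed $F_d$, where $d=D-1$. Ignore the copies held by
$\bob$. His input is then a complete $N_0$-ary tree of depth $d$, with
a label from $[h_0]$ at every internal node and a bit at every leaf.
The input of $\alice$ is a complete $h_0$-ary tree of depth $d$, with a
label from $[N_0]$ at every node other than the root. The game descends
both trees from their roots. His current label selects her next node,
whose label selects his next node, and the answer is the bit at the
leaf he reaches.

Name each node by the sequence of steps leading to it. Identify his
nodes with distinct elements of $[N]$. Identify her nodes, and two
further symbols standing for the bits, with distinct elements of $[h]$,
her root being $1$. Let $f$ map each of her nodes to the sequence of
labels on the path to it, which names one of his nodes. Let $g_1$ map
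each of his internal nodes to the sequence of labels on the path to it,
both ends included, which names one of her nodes. Let $g_1$ map each
leaf to its bit. Fix all remaining entries arbitrarily.

On the query $(1,f)$, the values $i_1,\ldots,i_d$ are the nodes of her
tree visited in the game, and $i_{d+1}=i_D$ is the answer. So
Lem.~\ref{lem:hard} applies.
\qed
\end{proof}

\begin{proof}[of Res.~\ref{res:sep}]
Take $\eta\defeq\lceil4\log\log n\rceil$. For large $n$ we have
$\eta\ge25D$ and $\kappa=O((\log\log n)^{7/4})$, so $N\le n$. Put
$k\defeq\lfloor n/N\rfloor$. Then $w=(\log n)^{O(D^2)}$, and a query
has $\lceil\log k\rceil+h\kappa\le w$ bits. Since
$$ \log\log S_0=O(D^3\log D\,\log\kappa)=o(\log\log n), $$
the one-probe scheme has $kS_0\le n^{1+o(1)}$ cells. The lower bound
applies to every $S\le n^{\log n}$, because $\log^2n\le2^{\eta/2}$.
\qed
\end{proof}

\paragraph{Remarks:}
\begin{enumerate}
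\item For fixed $D$, the scheme of Res.~\ref{res:sep} uses only
$n\cdot2^{(\log\log n)^{O(1)}}$ bits.
\item With superpolynomial space the gap is larger. Take $k=1$, $D$
large and $\eta=D^4$. Then $\log S_0\le2^{\eta/2}$, so with $S_0$ cells
in both models the gap is one probe against
$D=\Theta((\log N)^{1/7})$.
\end{enumerate}

\subsection{Predecessor Search in shallow tries}
Let keys and queries be strings of length
$L\defeq1+h_0+\cdots+h_0^{D-1}$ over the alphabet $[N_0]$, ordered
lexicographically. Note that $L<h$ and that a key fits in a word. The
{\em predecessor} of $x$ is the largest stored key not exceeding $x$,
if there is one. Call a nonempty set of keys {\em shallow} if its trie
has at most $D-1$ branching nodes on every path from the root. Such a
set has at most $N_0^{D-1}$ keys.

\begin{theorem}[Shallow Predecessor Search]
\label{thm:pred}
With the parameters of Eq.~(\ref{eq:params}), Predecessor Search in
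shallow sets has an $(S_0+2N^2,w,3)$ quantum scheme with error at most
$1/100$. Every bounded error address-only $(S,w,t)$ scheme for it with
$\log S\le2^{\eta/2}$ has $t\ge D$.
\end{theorem}
\begin{proof}
We use blind search in the compacted trie, as in~\cite{FG99}. The nodes
of this tree are the branching nodes and the leaves of the trie. At a
node that branches on position $p$, the search for $x$ moves to the
child with letter $x_p$. It stops at a leaf, or when there is no such
child.

Every key $y$ below the final node has a longest common prefix with
$x$. Indeed, suppose that a key $y'$ has a longer one. Let $p$ be the
first position where $y$ and $x$ differ. Then $y$ and $y'$ separate at
a node that branches on position $p$. The search reaches this node and
moves towards $y'$, so $y$ is not below the final node.

For a sequence $b$ of fewer than $D$ letters, let $g(b)$ be the
branching position of the node reached by following $b$ from the top of
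the compacted trie. Put $g(b)=\bot$ if $b$ does not lead to a branching
node. This array has at most $N$ entries and takes at most $h$ values.
Blind search reads $g(b)$, appends the letter $x_{g(b)}$ to $b$, and
repeats until it reads $\bot$ or $b$ has $D-1$ letters. By
Cor.~\ref{cor:sim}, one quantum probe finds the final sequence $b$.

The other two probes are classical. The second has address $b$. It
returns a key $y$ below the last node reached by following $b$ as far
as possible. If $y=x$ we are done. Otherwise let $p$ be the first
position where they differ. No key begins with $x_1\ldots x_p$, so this
prefix determines the predecessor. Given the data, the prefix is in
turn determined by $(b,p,x_p)$. The third probe uses this triple as its
address and returns the answer. These two tables have at most
$N+NLN_0\le2N^2$ cells.

For the lower bound we use the usual reduction~\cite{MNSW98,SV08}.
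Write an input $((a_1,x_1),\ldots,(a_{h_0},x_{h_0}))$ of $\alice$ in
$F_d$ recursively as the string $a_1x_1\ldots a_{h_0}x_{h_0}$. For
$d=D-1$ this has length $L-1$. To an input of $\bob$ assign a set of
{\em stems}, each carrying a bit. For $d=0$ there is only the empty
stem, with his bit. For $d\ge1$ the stems are the strings
$\pi a\sigma$, where $\pi$ is the string of his copies, $a\in[N_0]$,
and $\sigma$ is a stem of $y_a$, whose bit is inherited.

No stem is a prefix of another, and their trie has $d$ branching nodes
on every path. On a legal input, $\alice$'s string extends the stem
that carries the answer. Pad each stem with the letter $1$ to length
$L-1$, and append $1$ or $2$ according to its bit. This gives a shallow
set. The query is $\alice$'s string followed by $2$. The key of the
relevant stem does not exceed the query, and every string between the
two extends that stem. So this key is the predecessor, and
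Lem.~\ref{lem:hard} applies.
\qed
\end{proof}

For fixed $D$ and growing $\eta$ we have $\log(S_0+2N^2)=\eta^{O(1)}$.
The space is thus quasi-polynomial in $N_0^{D-1}$ and lies in the range
of the lower bound. Also $w\le L^{3D^2}$. This proves
Res.~\ref{res:pred}.

\section{Approximate Nearest Neighbor Searching}
\label{sec:ann}
We use the random instances and the shattering idea
of~\cite{PTW08,PTW10}. In place of the queries that stay inside a
sample, we use an unbiased estimate of the quantum state computed from
the sample. Estimators of this kind were used to simulate quantum
queries to bit strings by Aaronson and Ambainis~\cite{AA18} and by
Bravyi, Gosset, Grier and Schaeffer~\cite{BGGS21}.

\subsection{Estimating a state from a sample of the cells}
Let $P_1,\ldots,P_S$ be orthogonal projectors summing to the identity.
Let $\Psi_0$ be a unit vector, let $W_1,\ldots,W_r$ be unitaries, and
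put $\Psi_s\defeq W_s\Psi_{s-1}$. Fix sets
$H_1,\ldots,H_r\subseteq[S]$. Let $B_1,\ldots,B_r$ be independent {\em
samples}, each containing every $j\in[S]$ independently with
probability $p$. Define
\begin{equation}
\label{eq:estimate}
E_s\defeq\sum_{j\in H_s}P_j+\frac1p\sum_{j\in B_s\setminus H_s}P_j,
\qquad V\defeq W_rE_r\cdots W_1E_1\Psi_0 .
\end{equation}

\begin{lemma}
\label{lem:sample}
Suppose $\norm{P_j\Psi_{s-1}}^2\le\theta_s$ for all $s\le r$ and
$j\notin H_s$. Let $\phi$ be a unit vector and $\Pi$ a projector, both
fixed, and let $V'$ be an independent copy of $V$. Then
\begin{enumerate}
\item[(a)] $\E|\ip{\phi}{V}-\ip{\phi}{\Psi_r}|^2
\le\sum_{s\le r}\theta_s\,p^{-(r-s+1)}$;
\item[(b)] $\E|\ip{V'}{\Pi V}-\ip{\Psi_r}{\Pi\Psi_r}|^2
\le\sum_{s\le r}\theta_s\,p^{-2(r-s+1)}$.
\end{enumerate}
\end{lemma}
\begin{proof}
Write $E_s=I+\sum_{j\notin H_s}\zeta_{s,j}P_j$. The $\zeta_{s,j}$ are
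independent, with mean $0$ and variance $1/p-1$. Expand $\ip{\phi}{V}$
as a polynomial in them. A monomial is specified by a set
$A\subseteq[r]$ and indices $\mathbf{j}=(j_s)_{s\in A}$. Distinct
monomials are orthogonal, and a monomial has second moment
$(1/p-1)^{|A|}$. The constant term is $\ip{\phi}{\Psi_r}$.

Fix a nonempty $A$ with least element $s$. The coefficient of
$(A,\mathbf{j})$ has the form
$\ip{\phi_{\mathbf{j}}}{P_{j_s}\Psi_{s-1}}$. Here $\phi_{\mathbf{j}}$
is obtained from $\phi$ by applying one projector for each index in
$\mathbf{j}$, including $j_s$, with fixed contractions in between.
Summing over one index at a time, starting with the projector applied
last, gives $\sum_{\mathbf{j}}\norm{\phi_{\mathbf{j}}}^2\le1$. So the
squared absolute values of the coefficients for $A$ sum to at most
$\theta_s$. Part~(a) follows because
$\sum_{A\subseteq\{s,\ldots,r\}}(1/p-1)^{|A|}=p^{-(r-s+1)}$.

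In part~(b) a monomial has two sets, $A$ for $V$ and $A'$ for $V'$. Let
$s$ be the least element of $A\cup A'$. Taking the complex conjugate if
necessary, assume $s\in A$. The coefficient has the same form as
before, with $\phi_{\mathbf{j}}$ now obtained from $\Psi_0$ by the
projectors of both sets and fixed contractions. So the squared absolute
values again sum to at most $\theta_s$. The pairs of subsets of
$\{s,\ldots,r\}$ have total weight $p^{-2(r-s+1)}$.
\qed
\end{proof}

For $y\in\{0,1\}^d$ and $0<\xi\le1/2$, let $\nu_y$ be the distribution
obtained by flipping each bit of $y$ independently with probability
$\xi$. For a function $G$ on the cube put
$\overline{G}(y)\defeq\E_{x\sim\nu_y}G(x)$.

\begin{fact}[Hypercontractivity]
\label{fact:hyper}
If $G:\{0,1\}^d\to[0,1]$ has mean $\mu$, then
$\E_y\overline{G}(y)^2\le\mu^{1+\xi}$ for uniform $y$.
\end{fact}

This follows from the inequality
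$\norm{\overline{G}}_2\le\norm{G}_{1+\rho^2}$, where $\rho=1-2\xi$
\cite[Ch.~9]{OD14}, since $2/(1+\rho^2)\ge1+\xi$.

\subsection{The lower bound}

\begin{theorem}[$\ANN$ lower bound]
\label{thm:ann}
Let $n$ be sufficiently large, $c\ge1$, $d\ge\max\{16\log n,8c\}$ and
$S\ge n$. Every bounded error $(S,w,t)$ quantum scheme for $c$-$\ANN$
on at most $n$ points of $\{0,1\}^{d+1}$ satisfies
$$ t+1\;=\;\Omega\left(\frac{\log n}{c\,\log\Lambda}\right),
\qquad\text{where }\Lambda\defeq\frac{Sw\log n}{n}. $$
\end{theorem}
\begin{proof}
Put $\xi\defeq1/(800c)$. We assume that $\Lambda^{200(t+1)}\le n^{\xi}$
and derive a contradiction. Under this assumption
$t,w,\log n\le\Lambda\le n^{1/200}$. Define
$$ p\defeq\Lambda^{-9},\qquad M\defeq\lceil\log(Sn)\rceil\le3\Lambda,
\qquad\theta\defeq n^{-\xi/8}\le\Lambda^{-25(t+1)},\qquad
\theta_r\defeq\theta p^{-2r}. $$

\smallskip
\noindent{\bf The instance:}
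The data are $n$ independent uniform points
$(Y_i,\chi_i)\in\{0,1\}^d\times\{0,1\}$. The query is $(x,0)$, where
$i$ is uniform and $x\sim\nu_{Y_i}$. By Markov's inequality, $x$ is
within distance $d/(8c)$ of $Y_i$ with probability at least $0.99$. By
Hoeffding's inequality, all the other $Y_{i'}$ are farther than $d/4$
from $x$, except with probability $ne^{-d/8}\le1/n$. When both events
occur, the $i$th point is the only valid answer, because
$c\,(d/(8c)+1)\le d/4$. So the last bit of the output equals $\chi_i$
with probability at least $0.65$.

Let $P_j$ project onto address $j$, and let $\Pi$ project onto outputs
whose last bit is $1$. Let $\psi_r(x)$ be the state of the algorithm
after $U_r$, and put
$\Psi_r(y)\defeq\sum_x\sqrt{\nu_y(x)}\ket{x}\psi_r(x)$. Then
$\Psi_r(y)=W_r\Psi_{r-1}(y)$, where $W_r$ is $U_rO_T$ controlled on
$x$. Given sets $H_s$ and samples $B_s$ for $s\le r$,
Eq.~(\ref{eq:estimate}) defines an estimate of $\Psi_r(y)$ of the form
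$$ V(y)=\sum_x\sqrt{\nu_y(x)}\ket{x}\,\hat\psi(x),\qquad
\norm{\hat\psi(x)}\le p^{-r}. $$
The operator $O_TP_j$ depends only on $T[j]$. Hence all the vectors
$\hat\psi(x)$ can be computed from the sets $H_s$, $B_s$ and the
contents of their cells.

\smallskip
\noindent{\bf The record:}
We choose $H_1,\ldots,H_t$ in stages. In stage $r$ we use
$H_1,\ldots,H_{r-1}$ and fresh samples to form $M$ independent
estimates $V^1,\ldots,V^M$ of $\Psi_{r-1}$. With
$\hat\psi^1,\ldots,\hat\psi^M$ the corresponding vectors, let
$$ G_{r,j}(x)\defeq\frac{p^{2(r-1)}}{M}\sum_{k=1}^M
\norm{P_j\hat\psi^k(x)}^2,\qquad
H_r\defeq\{j:\E_xG_{r,j}(x)\ge n^{-1/2}\}, $$
where the expectation is over uniform $x$. Since
$\sum_jG_{r,j}(x)\le1$, we have $|H_r|\le\sqrt n$. In a last stage we
use fresh samples to form two independent estimates $V,V'$ of $\Psi_t$.

The {\em record} $Z$ consists of all the samples, and the contents of
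all cells in the samples and in the sets $H_r$. By induction on the
stage, it determines every $H_r$, every $G_{r,j}$ and every estimate.
There are at most $Mt^2+2t\le5\Lambda^3$ samples, and they are
independent of the data. Given the samples, the contents can be padded
to a string of known length. The information in $Z$ about the data is
at most the expected length of that string, which is at most
$$ 5\Lambda^3\,pSw+t\sqrt n\,w\;\le\;5n\Lambda^{-5}+\Lambda^2\sqrt n
\;\le\;n\Lambda^{-4}. $$
Fact~\ref{fact:info}(c) now gives the following.
\begin{quote}
$(*)$ On average over $i$, replacing $(Y_i,\chi_i)$ by a uniform pair
independent of $Z$ changes the distribution of $(Z,Y_i,\chi_i)$ by at
most $\Lambda^{-2}$ in total variation.
\end{quote}

Call $i$ {\em $r$-good} if $\norm{P_j\Psi_{s-1}(Y_i)}^2\le\theta_s$ for
all $s\le r$ and $j\notin H_s$. This depends only on the data and the
first $r$ stages. Every $i$ is $0$-good.

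\begin{claim}
For $1\le r\le t$, the probability that $i$ is $(r-1)$-good but not
$r$-good is at most $\theta^2+\Lambda^{-2}+1/n$.
\end{claim}
\begin{proof}
Fix a value of $Z$, and let $\mu_j$ be the mean of $G_{r,j}$. By
Fact~\ref{fact:hyper},
$$ \E_y\sum_{j\notin H_r}\overline{G}_{r,j}(y)^2\;\le\;
\sum_{j\notin H_r}\mu_j^{1+\xi}\;\le\;n^{-\xi/2}\;=\;\theta^4. $$
By Markov's inequality and $(*)$, except with probability
$\theta^2+\Lambda^{-2}$ we have $\overline{G}_{r,j}(Y_i)\le\theta$ for
all $j\notin H_r$. In that case
\begin{equation}
\label{eq:light}
\norm{P_jV^k(Y_i)}^2\le Mp^{-2(r-1)}\theta=Mp^2\theta_r
\qquad\text{for all $k$ and all $j\notin H_r$.}
\end{equation}

Next fix the data, $i$ and the first $r-1$ stages, with $i$ being
$(r-1)$-good. For each $j$ with $P_j\Psi_{r-1}(Y_i)\ne0$, let $\phi_j$
be the unit vector in that direction. By Lem.~\ref{lem:sample}(a),
$\ip{\phi_j}{V^k(Y_i)}$ estimates $\norm{P_j\Psi_{r-1}(Y_i)}$ with mean
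squared error at most
$$ \sum_{s<r}\theta_s\,p^{-(r-s)}\;\le\;2p\,\theta_r. $$
So the squared error exceeds $4p\theta_r$ with probability at most
$1/2$, independently for each $k$. Except with probability
$S2^{-M}\le1/n$, every $j$ therefore has a $k$ with
$$ \norm{P_j\Psi_{r-1}(Y_i)}\;\le\;
\norm{P_jV^k(Y_i)}+\sqrt{4p\theta_r}. $$
Together with Eq.~(\ref{eq:light}), this gives
$\norm{P_j\Psi_{r-1}(Y_i)}^2\le(2Mp^2+8p)\theta_r\le\theta_r$ for all
$j\notin H_r$.
\qed
\end{proof}

\noindent{\bf The contradiction:}
Recall that $t\le\Lambda$ and $\Lambda\ge\log n$. By the claim, $i$ is
$t$-good with probability $1-o(1)$. Given the data and $i$, the last
output bit is $1$ with probability $\ip{\Psi_t(Y_i)}{\Pi\Psi_t(Y_i)}$.
If $i$ is $t$-good, Lem.~\ref{lem:sample}(b) shows that
$\ip{V'(Y_i)}{\Pi V(Y_i)}$ estimates this probability with mean squared
error at most
$$ t\,\theta\,p^{-2(t+1)}\;\le\;\Lambda^{1-7(t+1)}\;=\;o(1). $$
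Truncate the real part of the estimate to $[0,1]$, and guess $1$ with
the resulting probability. This guess uses only $Z$ and $Y_i$, and it
equals $\chi_i$ with probability at least $0.65-o(1)$. By $(*)$, no
such guess is right with probability more than $1/2+\Lambda^{-2}$.

Hence $\Lambda^{200(t+1)}>n^\xi$, which is the stated bound.
\qed
\end{proof}

\end{document}
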